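# Curvature-Adaptive Dynamic Pricing with Separable Demand Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices a product for $T$ periods under an unknown expected demand $f(p)+g(x)$, where $p$ is the price, $x\in[0,1]^d$ is a context, and $f$ and $g$ have smoothness $k_f$ and $k_g$. Bu, Simchi-Levi and Wang proved the regret bound $\widetilde{\mathcal O}(T^{3/4}\vee T^{(d+k_g)/(d+2k_g)})$. We replace it with a bound that depends on how often the revenue curve is nearly flat. One algorithm attains the new bound without knowing the curvature or $k_g$, even for adversarial contexts. The bound is minimax optimal, up to logarithmic factors, for every tail profile of the flatness. Under quadratic growth of the revenue, the optimal regret is $\widetilde\Theta(T^\gamma+T^{d/(d+2k_g)})$, where $\gamma=(k_f+1)/(2k_f+1)$ for $k_f\le2$ and $\gamma=(2k_f-1)/(4k_f-3)$ for $k_f\ge2$. If $g(x)$ has a bounded density, the same algorithm attains $\widetilde{\mathcal O}(T^\gamma+T^{(d+k_g)/(d+3k_g)})$ with no assumption on the shape of the revenue.

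*Key words:* separable demand, contextual pricing, quadratic growth, minimax regret

## 1. Introduction

Retailers observe seasons, competitors' prices and product attributes before they set a price. Using sales data from an electronics retailer, Bu, Simchi-Levi and Wang (henceforth BSW) argue that the effects of price and context can usefully be modeled as two additive terms. Their analysis shows that flexibility in the price term is expensive. When $f$ is linear, learning $g$ costs $T^{d/(d+2k_g)}$. When $f$ is non-parametric, learning the same $g$ costs $T^{(d+k_g)/(d+2k_g)}$.

The instances that force the slower rate are special: at every context, distant prices earn almost the same revenue. A seller may meet such contexts often, rarely or never, and cannot tell in advance. We show that the seller needs to pay only for the flat contexts that occur, and we determine how much they cost.

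### 1.1. Model and Research Questions

In period $t\le T$, where $T\ge3$, the seller observes $x_t\in[0,1]^d$, charges $p_t\in[\underline p,\overline p]$, and observes
$$D_t=\bar D(p_t,x_t)+\xi_t,\qquad \bar D(p,x)=f(p)+g(x).$$
We take $\underline p\ge0$ and normalize $\overline p-\underline p=1$. The noises $\xi_t$ are i.i.d., mean-zero and $\sigma^2$-sub-Gaussian. The context $x_t$ may depend arbitrarily on earlier periods. When we call contexts i.i.d., as in BSW, they are also independent of the noises.

Let $\mathfrak b(k)$ be the largest integer strictly below $k$. A function is $(k,L)$-smooth if its derivatives of order $\mathfrak b(k)$ are Hölder continuous with exponent $k-\mathfrak b(k)$ and constant $L$.

**Assumption 1.** *The function $f$ is $(k_f,\delta)$-smooth, $g$ is $(k_g,L)$-smooth, and $|f|,|g|,\delta\le B$. The seller knows $T,k_f,\delta,B,\sigma$ and an upper bound $\bar k$ on $k_g$.*

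For a demand level $u\in\mathbb R$, let $r(p,u)=p(f(p)+u)$. Let $p^*(u)$ be its largest maximizer, and put $\Delta(p,u)=r(p^*(u),u)-r(p,u)$. With $u_t=g(x_t)$, the regret is $R(T)=\mathbb E\sum_t\Delta(p_t,u_t)$.

The *flatness* of the revenue curve at level $u$ is
$$\Lambda(u)=\inf\{\lambda\ge1:\ \Delta(p,u)\ge(p-p^*(u))^2/\lambda\ \text{ for all }p\}\in[1,\infty].$$
It is infinite when two prices tie. Bounded flatness is known as *quadratic growth*, and is weaker than strong concavity. The *flatness profile* is
$$T_\lambda=\mathbb E\,\#\{t\le T:\Lambda(u_t)\ge\lambda\},\qquad\lambda\ge1 .$$
We ask two questions. *What is the optimal regret for a given profile? Can one algorithm attain it for all profiles at once?*

### 1.2. Main Results and Contributions

Define a price cost and a context cost by
$$\Psi_f(n,\lambda)=\min\Big\{(\delta n^{k_f+1})^{\frac1{2k_f+1}},\ (\lambda\delta^2n^{2k_f-1})^{\frac1{4k_f-3}}\Big\},$$
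$$\Psi_g(n,\lambda)=\min\Big\{(L^dn^{d+k_g})^{\frac1{d+2k_g}},\ \lambda(L^2n)^{\frac d{d+2k_g}}\Big\}.$$
The second entry of $\Psi_f$ is omitted when $k_f\le1$. Put $\Phi(n,\lambda)=\sqrt n+\Psi_f(n,\lambda)+\Psi_g(n,\lambda)$, and let $\gamma$ be as in the abstract.

**Separable model with unknown curvature.** Our algorithm has regret $\widetilde{\mathcal O}(\sup_\lambda\Phi(T_\lambda,\lambda))$ (Theorem 1). No policy does better in the minimax sense, even if it is told the constraint on the profile (Theorem 2). Both results hold for all $k_f,k_g>0$.

**Separable model with continuous contextual effect.** If $g(x)$ has a bounded density, flat contexts are rare for every $f$. This lowers the exponents without any shape assumption (Theorems 3 and 4).

Table 1 summarizes the rates. For example, when $(d,k_g,k_f)=(2,1,2)$, the bound of BSW is $T^{3/4}$. Either quadratic growth or a bounded density reduces the optimal rate to $T^{3/5}$.

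**Table 1. Regret for fixed $\delta$ and $L$, up to logarithmic factors**

| Source | Condition | Upper bound | Matching lower bound |
|---|---|---|---|
| BSW, Thms. 1, 2 | linear $f$ | $\sqrt T+T^{\frac d{d+2k_g}}$ | $k_g\le1$ |
| BSW, Thms. 5, 6 | none | $T^{\frac34}+T^{\frac{d+k_g}{d+2k_g}}$ | second term, $k_g\le1$ |
| This work | any profile | $\sup_\lambda\Phi(T_\lambda,\lambda)$ | yes |
| | none | $T^{\frac{k_f+1}{2k_f+1}}+T^{\frac{d+k_g}{d+2k_g}}$ | yes |
| | quadratic growth | $T^\gamma+T^{\frac d{d+2k_g}}$ | yes |
| | $g(x)$ has a bounded density | $T^\gamma+T^{\frac{d+k_g}{d+3k_g}}$ | $k_f\le2$ or $d\ge2k_g$ |
| | also regular contexts, known $k_g$ | $T^\gamma+T^{\frac d{d+2k_g}}$ | not claimed |

**Highlights of technical contributions.** The fast rates require learning both $f$ and $g$ while charging nearly optimal prices. We learn differences of $f$ by randomized comparisons and learn the demand level by online regression. Online regression gives no confidence intervals, so its errors can silently eliminate the best price. We make every run of the elimination exactly valid for *some* demand level, possibly a wrong one. This lets different contexts share reference prices safely, and it keeps errors from compounding.

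### 1.3. Literature Review

**Dynamic pricing with demand learning.** Wang et al. (2021) obtain the exponent $(k_f+1)/(2k_f+1)$ without contexts, using local polynomials. BSW extend it to linear $g$. For that model, Gong and Zhang (2025) improve the dependence on $d$ and study adaptation to the smoothness of $f$. Chen and Gallego (2021) obtain $T^{(d+2)/(d+4)}$ for locally concave revenue without separability.

The closest recent work concerns a different model, in which a customer buys when a contextual utility plus noise exceeds the price. Fan et al. (2026) found the exponent $(2k-1)/(4k-3)$ there, for smoothness $k\ge2$ and two-sided quadratic bounds on the revenue at every context. That exponent is therefore not new. For $k_g$-smooth utilities their context term is $T^{(d+2k_g)/(d+4k_g)}$, under a density condition. In the same model, Gong et al. (2026) treat multimodal revenue, and Chai et al. (2026) obtain faster rates from feature diversity and a monotonicity condition. These results do not cover separable demand. We know of no earlier bound that adapts to an arbitrary flatness profile.

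**Bandits with contextual information.** We borrow several tools. Layered elimination is due to Auer (2002). Cancelling an unknown baseline by randomization appears in Krishnamurthy et al. (2018) and Nambiar et al. (2019). Using online regression as a subroutine follows Foster and Rakhlin (2020). The profile plays the role of a margin condition, and the two rates of Theorem 3 parallel the mild-density and strong-density rates of Audibert and Tsybakov (2007).

### 1.4. Structure and Notations

Section 2 treats general profiles, Section 3 treats continuous contextual effects, and Section 4 concludes. Proofs are in the appendices. We write $a\wedge b$ for the minimum, $a\vee b$ for the maximum, $[a\pm b]=[a-b,a+b]$, and $\|z\|_V=\sqrt{z^\top Vz}$. Constants $c,C>0$ may change from line to line and depend only on $d,k_f,k_g,\bar k,B,\sigma,\overline p$. In Theorems 2–4 they may also depend on $\delta$, $L$ and the density bounds.

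## 2. Separable Model with Unknown Curvature

### 2.1. Algorithm and Regret Upper Bound

Let $G$ be the grid on $[\underline p,\overline p]$ with spacing $2^{-S}$, where $S=\lceil(\log_2T)/(k_f\wedge1)\rceil$. In each period the algorithm builds nested sets $G=A_0\supseteq A_1\supseteq\cdots$. Level $\ell$ works at accuracy $\epsilon_\ell=2^{-\ell}$. Its scale $h_\ell$ is the power of two with $h_\ell/2<\operatorname{diam}A_\ell\le h_\ell$. We call a pair $(\ell,h)$ a *node*. Each node keeps its own data across periods.

**Anchored price comparisons.** A node estimates $f(p)-f(a)$ for a reference price $a$, called the *anchor*. For a large constant $c_1\ge1$, set $\tau=\epsilon_\ell/(c_1\sqrt{\log T})$ and
$$w=1\wedge\max\big\{(\tau/\delta)^{1/k_f},\ (\tau/(\delta h))^{1/(k_f-1)}\big\}.\tag{1}$$
The second entry is omitted if $k_f\le1$, and $w=1$ if $\delta=0$. Cell $i$ is $[l_i,l_i+w)$, where $l_i=\underline p+iw$. Let $\phi_i(p)=(1,p-l_i,\dots,(p-l_i)^{\mathfrak b(k_f)})$. Given the current set $A$, there are two cases.

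- *Narrow node* ($h\le w$). The anchor is $a=\min A$. Let $i$ be the cell of $a$. Each $p\in A$ uses the node's regression with label $i$, and feature $z=\phi_i(p)-\phi_i(a)$.
- *Wide node* ($h>w$). Let $J$ be the leftmost interval $\underline p+[jh/4,(j+1)h/4]$, $j\in\mathbb Z$, inside $[\min A,\max A]$. The first time $J$ occurs at this node, store $\min A$ as its anchor. Use that anchor whenever $J$ occurs. A price $p\in A$ in cell $i$ uses the regression with label $(J,i)$, and feature $z=\phi_i(p)$.

A regression with data $(z_s,Y_s)$ has $V=I+\sum z_sz_s^\top$ and $\hat\theta=V^{-1}\sum z_sY_s$. A price is *uncertain* if its feature satisfies $\|z\|_{V^{-1}}>\tau$.

**Reconciled demand forecasts.** Each node also owns a *forecaster*. When consulted, it sees $x_t$ and outputs a function $\hat D(\cdot)$ of the price. It is later told $(p_t,D_t)$.

Let $\mathcal E\ge0$ be concave and nondecreasing on $[0,\infty)$. A forecaster has *budget* $\mathcal E$ if the following holds for every non-anticipating choice of consultations and prices. With probability at least $1-1/T$, for all $n$, the sum of $(\hat D(p_t)-\bar D(p_t,x_t))^2$ over its first $n$ consultations is at most $\mathcal E(n)$.

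**Lemma 1.** *There is a forecaster that uses neither $k_g$ nor $L$ and has budget*
$$\mathcal E(n)=C\log^2T\,\Big(1+(\delta^2n)^{\frac1{2k_f+1}}+(L^2n)^{\frac d{d+2k_g}}\Big).$$

**Algorithm 1: Anchored Elimination**

In period $t$, observe $x_t$ and set $A_0=G$. For $\ell=0,1,\dots$, perform the following steps until a price is charged.

1. *Finish.* If $|A_\ell|=1$ or $\ell=\lfloor\log_2T\rfloor$, charge $\min A_\ell$. Otherwise *visit* node $(\ell,h_\ell)$, let $a_\ell$ be the anchor, and set $e_\ell=2\epsilon_\ell/h_\ell$.
2. *Compare.* If some $p\in A_\ell$ is uncertain, draw a uniform sign $s$. Charge $p$ if $s=1$ and $a_\ell$ otherwise, and add $(z,2sD_t)$ to the regression of $p$. If no price is uncertain, set $\hat F_\ell(p)=\hat\theta^\top z$ for each $p\in A_\ell$.
3. *Reconcile.* Consult the node's forecaster to obtain $\hat D_\ell$. Form the intervals
$$Z_{j,p}=[\hat D_j(p)-\hat F_\ell(p)\pm e_j],\qquad j\le\ell,\ p\in A_\ell .$$
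If some $Z_{j,p}$ and $Z_{j',p'}$ are disjoint, charge $p$ or $p'$ with equal probability. Otherwise the intervals have a common point. Call it $y_\ell$.
4. *Eliminate.* Let $\hat r_\ell(p)=p(\hat F_\ell(p)+y_\ell)$. Let $A_{\ell+1}$ contain the prices in $A_\ell$ whose value is within $(2\overline p+6)\epsilon_\ell$ of $\max_{A_\ell}\hat r_\ell$.

Give $(p_t,D_t)$ to every forecaster consulted in this period. Break all ties by a fixed rule.

**Proposition 1.** *If the forecasters have budget $\mathcal E$, Algorithm 1 satisfies*
$$R(T)\le C\log^5T\,\sup_{\lambda\ge1}\Big[\sqrt{T_\lambda}+\Psi_f(T_\lambda,\lambda)+\min\big\{\sqrt{T_\lambda\mathcal E(T_\lambda)},\ \lambda\mathcal E(T_\lambda)\big\}\Big].$$

**Theorem 1.** *Under Assumption 1, Algorithm 1 with the forecaster of Lemma 1 satisfies*
$$R(T)\le C\log^7T\cdot\sup_{\lambda\ge1}\Phi(T_\lambda,\lambda).$$

Theorem 1 contains the three upper bounds of BSW, for fixed $d$.

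- If $f(p)=bp$ with $b<0$, take $k_f=2$ and $\delta=0$. Then $\Lambda\le1\vee|b|^{-1}$, which gives their Theorem 1.
- If $g$ is linear, take $k_g=2$ and $L=0$. This gives their Theorem 3.
- In general $T_\lambda\le T$. This gives their Theorem 5, whose proof treats $k_f\ge1$, with $T^{3/4}$ reduced to $T^{(k_f+1)/(2k_f+1)}$.

The main gain lies beyond these cases. If $\Lambda$ is bounded, the regret is $\widetilde{\mathcal O}(T^\gamma+T^{d/(d+2k_g)})$. Learning $g$ then costs no more than it does for linear $f$. The running time is polynomial in $T$ for fixed $d,k_f,\bar k$.

### 2.2. Regret Lower Bound

For lower bounds we take prices in $[1,2]$, noise $N(0,\sigma^2)$, and fixed $\sigma,\delta,L>0$. For a nonincreasing $q:[1,\infty)\to[0,1]$, let $\mathcal I(q)$ contain the instances that satisfy Assumption 1, have i.i.d. contexts, and obey $\mathbb P(\Lambda(g(x))\ge\lambda)\le q(\lambda)$ for all $\lambda$.

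**Theorem 2.** *There are constants $\lambda_0\ge1$ and $c>0$ such that, for every $T$, every such $q$ with $q(\lambda_0)=1$, and every policy,*
$$\sup_{\mathcal I(q)}R(T)\ge c\,\sup_{\lambda\ge1}\Phi(Tq(\lambda),\lambda).$$

Since $T_\lambda\le Tq(\lambda)$ on $\mathcal I(q)$, Algorithm 1 is optimal on all these classes simultaneously, up to logarithmic factors. The function $q$ may depend on $T$. Taking $q\equiv1$ gives the unrestricted model, including the case $k_g>1$ that the lower bound of BSW does not cover. Taking $q=\mathbf 1\{\lambda\le\lambda_0\}$ gives quadratic growth.

The proof perturbs a linear demand curve in three ways. The first rotates it around many optimal prices, repeating the uninformative-price idea of Broder and Rusmevichientong (2012) on finitely many contexts, as Fan et al. (2026) also use. The second hides a narrow peak near each optimal price, in the spirit of Wang et al. (2021). The third perturbs $g$ on small cubes, as in BSW.

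## 3. Separable Model with Continuous Contextual Effect

In this section contexts are i.i.d. and $g(x)$ has a density bounded by $\rho$.

### 3.1. Algorithm and Regret Upper Bound

The optimal price is monotone in $u$, so it can move quickly only on a small set of levels. The next lemma makes this precise. It is a quantitative form of the classical fact that a convex function is twice differentiable almost everywhere, and its proof is the Hardy–Littlewood covering argument.

**Lemma 2.** *For every continuous $f$ and every $\lambda\ge1$, the set $\{u:\Lambda(u)>\lambda\}$ has Lebesgue measure at most $8/\lambda$.*

**Theorem 3.** *(a) The algorithm of Theorem 1 has regret $\widetilde{\mathcal O}\big(T^\gamma+T^{\frac{d+k_g}{d+3k_g}}\big)$.*

*(b) Suppose also that $x$ has a density on $[0,1]^d$ lying between two positive constants, and that $k_g$ is known. Then a restarted version of Algorithm 1 has regret $\widetilde{\mathcal O}\big(T^\gamma+T^{\frac d{d+2k_g}}\big)$.*

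In part (b), an arbitrary multimodal revenue curve has the same context term as linear demand.

### 3.2. Regret Lower Bound

**Theorem 4.** *In the setting of Section 2.2, let $\rho$ be a sufficiently large constant. Over instances in which $g(x)$ has density at most $\rho$, every policy has worst-case regret $\Omega(T^{(d+k_g)/(d+3k_g)})$. If $k_f\le2$, it is also $\Omega(T^\gamma)$.*

Thus Theorem 3(a) is tight when $k_f\le2$. It is also tight when $k_f>2$ and $d\ge2k_g$, because then $\gamma<3/5\le(d+k_g)/(d+3k_g)$.

## 4. Concluding Remarks

The flatness profile determines the minimax regret of separable pricing, and not knowing it costs at most logarithmic factors. BSW suggest that prior knowledge of $k_g$ may be unavoidable. Theorem 1 shows that an upper bound on it suffices.

Some limitations remain. The algorithm needs $k_f$ and $\delta$. Our lower bounds treat $\delta$ and $L$ as constants. We have not settled the tightness of Theorem 3(a) for all parameters, and we prove no lower bound for Theorem 3(b).

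## Appendix A. Proofs for Statements in Section 2

In the appendices we write $k=k_f$. We repeatedly use the identity
$$r(p,u)-r(p',u)=r(p,v)-r(p',v)+(p-p')(u-v).\tag{A.1}$$
Each Taylor polynomial of $f$ of degree $\mathfrak b(k)$ is within $\delta$ of $f$ on the price range. It is therefore bounded by $2B$, and its coefficients are bounded by $C$. It follows that, for $|u|\le B$, the function $r(\cdot,u)$ is $(k\wedge1)$-Hölder with constant $C$. The best grid price thus loses at most $C/T$.

### A.1. Proof for Proposition 1

**Lemma A.1.** *Node $(\ell,h)$ charges a price in Step 2 at most $C\log^2T/(w\epsilon_\ell^2)$ times. If $c_1$ is large enough, then with probability at least $1-1/T$ all computed estimates satisfy*
$$|\hat F_\ell(p)-f(p)+f(a_\ell)|\le\epsilon_\ell.\tag{A.2}$$

*Proof.* Let $K=\mathfrak b(k)+1$, so that $\|z\|^2\le K$. Each added observation multiplies $\det V$ by more than $1+\tau^2$, and $\det V\le(1+T)^K$. A regression therefore holds $m\le C\log T/\tau^2$ observations.

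A narrow node has at most $2/w$ regressions. A wide node has $4/h$ intervals $J$. All sets with a given $J$ lie in one interval of length $2h$, which meets at most $4h/w$ cells. So a wide node has at most $16/w$ regressions. This proves the first claim.

Next we show that each regression has a vector $\theta$, with $\|\theta\|\le C$, such that
$$|f(p)-f(a)-\theta^\top z|\le\beta:=2^k\tau$$
for all its queries. Let $P$ be the Taylor polynomial at $l_i$. By (1), a node is narrow exactly when $\delta h^k\le\tau$.

- At a wide node, $\delta w^k=\tau$. Take the coefficients of $P-f(a)$.
- At a narrow node with $k\le1$, take $\theta=0$. The error is at most $\delta h^k\le\tau$.
- At a narrow node with $k>1$, the second entry in (1) is the larger, so $\delta hw^{k-1}\le\tau$. Take the coefficients of $P$. Since $a,p\in[l_i,l_i+2w]$, the mean value theorem for $f-P$ bounds the error by $h\delta(2w)^{k-1}\le\beta$.

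The response in Step 2 is
$$2sD_t=f(p)-f(a)+\zeta,\qquad\zeta=s\big(\bar D(p,x_t)+\bar D(a,x_t)\big)+2s\xi_t .$$
The noise $\zeta$ is conditionally sub-Gaussian with variance proxy $\varsigma^2=16B^2+4\sigma^2$. For such noise and predictable features, Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\alpha$ and at all times,
$$\Big\|\sum z_s\zeta_s\Big\|_{V^{-1}}^2\le\varsigma^2\big(\log\det V+2\log(1/\alpha)\big).$$
A label is determined by a node, an interval $J$ and a grid price. There are thus at most $T^C$ labels, whatever $c_1$ is, and we take a union bound over them. When $\|z\|_{V^{-1}}\le\tau$, the estimation error is at most
$$\beta+\tau\big(\|\theta\|+C\sqrt{\log T}+\beta\sqrt m\big)\le C\tau\sqrt{\log T}.$$
The last constant does not depend on $c_1$, so (A.2) follows for large $c_1$. Q.E.D.

Call a period *regular* if (A.2) holds for all estimates computed up to and including that period. Regular periods form an initial segment, and regularity is decided before the period's random draw. Irregular periods contribute $O(1)$ to the regret. From now on we count only regular periods.

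**Virtual demand levels.** If level $j$ reaches Step 4, define $v_j=y_j-f(a_j)$. Suppose level $\ell$ reaches Step 4. Since $y_\ell\in Z_{j,p}$, (A.2) gives
$$|\hat D_j(p)-f(p)-v_\ell|\le e_j+\epsilon_\ell\le\tfrac32e_j\qquad(j\le\ell,\ p\in A_\ell).\tag{A.3}$$
Applying this at levels $j$ and $\ell$ with the same price yields
$$|v_j-v_\ell|\le3e_j\qquad(j\le\ell).\tag{A.4}$$
Say that $v$ is *$\ell$-compatible* if $|v-v_j|\le3e_j$ for all $j<\ell$. By (A.4), $v_{\ell-1}$ is always $\ell$-compatible, even when the forecasts are wrong. Let $c_2=4(2\overline p+6)$.

**Lemma A.2.** *Let $\ell\ge1$.*

*(a) If $v$ is $\ell$-compatible, then $A_\ell$ contains the grid maximizers of $r(\cdot,v)$. Every price in $A_\ell$ earns within $c_2\epsilon_\ell$ of the grid maximum.*

*(b) If level $\ell$ visits a node, every $p\in A_\ell$ satisfies $|p-a_\ell|\le2h_\ell$ and $r(p,v_{\ell-1})-r(a_\ell,v_{\ell-1})\le17c_2\epsilon_\ell$.*

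*Proof.* (a) For $j<\ell$, (A.2) gives $|\hat r_j(p)-r(p,v_j)|\le\overline p\epsilon_j$ on $A_j$. By (A.1), differences of $\hat r_j$ on $A_j$ match differences of $r(\cdot,v)$ up to
$$2\overline p\epsilon_j+3e_jh_j=(2\overline p+6)\epsilon_j .$$
By induction the grid maximizers survive. Every survivor loses at most twice this amount, which is $c_2\epsilon_{j+1}$.

(b) At a narrow node $a_\ell\in A_\ell$, so (a) applies. At a wide node write $h=h_\ell$ and $v=v_{\ell-1}$. Let $A'$ and $v'$ be the corresponding set and virtual level in the period that stored the anchor. For $p\in A_\ell$ and $p'\in A'$, part (a) and (A.1) give
$$(p-p')(v-v')\ge-2c_2\epsilon_\ell .$$
The convex hulls of both sets contain $J$. We may therefore choose $p-p'\ge h/4$, or $p-p'\le-h/4$. Hence $|v-v'|\le8c_2\epsilon_\ell/h$. For the same reason, $|p-a_\ell|\le2h$ for every $p\in A_\ell$. Since $a_\ell\in A'$, (A.1) bounds $r(p,v)-r(a_\ell,v)$ by $c_2\epsilon_\ell+2h|v-v'|\le17c_2\epsilon_\ell$. Q.E.D.

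**Regret in one period.** Let $\ell_t$ be the level at which period $t$ charges a price. Let $m_t$ be the largest $m\le\ell_t$ for which the true level $u_t$ is $m$-compatible. Lemma A.2(a) and $\epsilon_\ell\ge1/T$ give
$$\Delta(p,u_t)\le C\epsilon_\ell\qquad(\ell\le m_t,\ p\in A_\ell).\tag{A.5}$$
For $\ell=0$ this holds by boundedness.

We claim that $\Delta(p_t,u_t)\le C\epsilon_{m_t}$. By (A.5), we only need to check the anchor, and only when $m=m_t\ge1$. By (A.4), $|u_t-v_{\ell_t-1}|\le6e_{m-1}$. Also $h_{\ell_t}\le h_{m-1}$. Lemma A.2(b) and (A.1) then give, for $p\in A_{\ell_t}$,
$$r(p,u_t)-r(a_{\ell_t},u_t)\le17c_2\epsilon_{\ell_t}+12h_{m-1}e_{m-1}\le C\epsilon_m .$$
Together with (A.5), this proves the claim.

**Three kinds of period.** If $m_t=\ell_t$ and the price is charged in Step 1, the regret is at most $C/T$ by Lemma A.2(a). If $m_t=\ell_t$ and it is charged in Step 2, call the period a *comparison*. Call all other periods *faulty*.

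In a faulty period there is a level $j_t\le m_t$, fixed before the random draw, whose forecaster was consulted and for which
$$|\hat D_{j_t}(p_t)-\bar D(p_t,x_t)|\ge e_{j_t}/2\tag{A.6}$$
with conditional probability at least $1/2$. There are two cases.

- If $m_t<\ell_t$, take $j_t=m_t$. Then $|u_t-v_{j_t}|>3e_{j_t}$. By (A.3), inequality (A.6) holds whenever $p_t\in A_{j_t}$, which has probability at least $1/2$.
- Otherwise Step 3 found two disjoint intervals. One of them, say $Z_{j,p}$, misses $f(a_{\ell_t})+u_t$. Take $j_t=j$. By (A.2), inequality (A.6) holds when $p$ is charged.

**Counting at the nodes.** For a node $\nu=(\ell,h)$, write $\epsilon_\nu=\epsilon_\ell$. Let $n_\nu$ count its visits with $\ell\le m_t$, and let $n'_\nu$ count its other visits. Let $M_\nu$ count the faulty periods in which $\nu$ is the node at level $j_t$ and (A.6) occurs. Finally, let $\Gamma$ be the sum of $\epsilon_{j_t}$ over faulty periods. The regret of faulty periods is at most $C\Gamma$, and
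$$\mathbb E\Gamma\le2\sum_\nu\epsilon_\nu\mathbb EM_\nu,\qquad\sum_\nu\epsilon_\nu n'_\nu\le\sum_{t:m_t<\ell_t}\ \sum_{\ell>m_t}\epsilon_\ell\le\Gamma .\tag{A.7}$$
When the node's forecaster meets its budget,
$$M_\nu\le n_\nu\wedge\frac{h^2\mathcal E(n_\nu+n'_\nu)}{\epsilon_\nu^2}\le5\Big(n_\nu\wedge\frac{h^2\mathcal E(n_\nu)}{\epsilon_\nu^2}\Big)+\frac{n'_\nu}4 .$$
For the second inequality, use $\mathcal E(5n)\le5\mathcal E(n)$ if $n'_\nu\le4n_\nu$, and $n_\nu<n'_\nu/4$ otherwise. A budget failure adds at most $1$ to $\mathbb EM_\nu$.

Substitute this bound into (A.7). The terms $n'_\nu$ contribute at most $\mathbb E\Gamma/2$, which we move to the left side. We then add the comparisons, using Lemma A.1, and apply Jensen's inequality. With $\bar n_\nu=\mathbb En_\nu$,
$$R(T)\le C\log^2T\sum_\nu\Big[1+\Big(\epsilon_\nu\bar n_\nu\wedge\frac1{w\epsilon_\nu}\Big)+\Big(\epsilon_\nu\bar n_\nu\wedge\frac{h^2\mathcal E(\bar n_\nu)}{\epsilon_\nu}\Big)\Big].\tag{A.8}$$

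**Bringing in the profile.** Fix $\nu$ and write $\epsilon=\epsilon_\nu$. In a visit counted by $n_\nu$, some price in $A_\ell$ is farther than $h/4$ from $p^*(u_t)$. By (A.5),
$$\Lambda(u_t)\ge\lambda:=1\vee\frac{h^2}{C\epsilon}.$$
Hence $\bar n_\nu\le n:=T_\lambda$, and $h^2\le1\wedge C\lambda\epsilon$. The last term in (A.8) is therefore at most $\sqrt{n\mathcal E(n)}\wedge C\lambda\mathcal E(n)$.

For the middle term, put $\delta'=C\delta\sqrt{\log T}$. By (1),
$$1/w\le1\vee\min\big\{(\delta'/\epsilon)^{1/k},\ (\lambda\delta'^2/\epsilon)^{1/(2k-2)}\big\},$$
where the last entry is present only for $k>1$. Apply the inequality $\epsilon n\wedge a\epsilon^{-s}\le(an^s)^{1/(1+s)}$ with $s=1$, $s=1+1/k$ and $s=1+1/(2k-2)$. The middle term is at most $\sqrt n+C\log T\,\Psi_f(n,\lambda)$. There are $O(\log^2T)$ nodes, so the proposition follows. Q.E.D.

### A.2. Proofs for Lemma 1 and Theorem 1

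We use two results on squared loss for arbitrary outcomes in $[-\bar Y,\bar Y]$ (Cesa-Bianchi and Lugosi 2006, Theorem 11.8 and Section 3.3).

- Let the features lie in $\mathbb R^m$ and have norm at most $Z$. After $n$ rounds, the loss of the Vovk–Azoury–Warmuth forecaster exceeds that of any $\theta$ by at most $\|\theta\|^2+m\bar Y^2\log(1+nZ^2)$.
- Let $E$ experts predict in $[-\bar Y,\bar Y]$. The loss of exponential weighting with rate $1/(8\bar Y^2)$ exceeds that of the best expert by at most $8\bar Y^2\log E$.

Set $\bar Y=2B+\sigma\sqrt{2\log(4T^2)}$. With probability at least $1-1/(2T)$, all $|D_t|\le\bar Y$.

For powers of two $N,M\in[1,T]$, split the prices into $N$ equal cells and the contexts into $M^d$ equal cubes. As features, use the rescaled monomials of degree at most $\mathfrak b(k)$ on each cell and of degree at most $\mathfrak b(\bar k)$ on each cube. Then $m\le C(N+M^d)$ and $Z\le C$. Run the first forecaster for each pair $(N,M)$, clip its predictions to $[-\bar Y,\bar Y]$, and aggregate by exponential weighting.

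The best uniform polynomial approximants of $f$ and $g$ on each piece are bounded by $2B$. They define a vector $\theta$ with $\|\theta\|^2\le Cm$ and uniform error $\beta\le C(\delta N^{-k}+LM^{-k_g})$.

Let $a_t$ be the aggregate's error relative to $\bar D(p_t,x_t)$, and let $a'_t$ be the error of $\theta$. Summing over the first $n$ consultations,
$$\sum(a_t^2-2a_t\xi_t)\le\sum(a_t'^2-2a'_t\xi_t)+Cm\log^2T .$$
Ville's inequality for the sub-Gaussian exponential supermartingale gives $2|\sum a_t\xi_t|\le\frac12\sum a_t^2+C\log T$. The same holds for each of the $O(\log^2T)$ sequences $a'$. These bounds hold for all $n$ together with probability at least $1-1/(2T)$. Hence
$$\sum a_t^2\le3n\beta^2+Cm\log^2T .$$
Choose $N$ and $M$ by rounding $1\vee(\delta^2n)^{1/(2k+1)}$ and $1\vee(L^2n)^{1/(d+2k_g)}$ up to powers of two. This gives the stated budget. If either exceeds $T$, the budget holds trivially because $|a_t|\le2\bar Y$. Lemma 1 follows.

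For Theorem 1, note that $\sqrt{n\mathcal E}\wedge\lambda\mathcal E$ is subadditive in $\mathcal E$. We may thus treat the three terms of the budget separately. The constant term gives at most $\sqrt n$, and the last term gives $\Psi_g$.

Let $N_f=(\delta^2n)^{1/(2k+1)}$ be the middle term. If $N_f\le1$, it gives at most $\sqrt n$. Otherwise, $\sqrt{nN_f}$ is the first entry of $\Psi_f$. For $k>1$, a weighted geometric mean also gives
$$\sqrt{nN_f}\wedge\lambda N_f\le\big(\lambda N_f^{2k-1}n^{2k-2}\big)^{\frac1{4k-3}}\le\big(\lambda\delta^2n^{2k-1}\big)^{\frac1{4k-3}} .$$
Proposition 1 now yields Theorem 1. Q.E.D.

### A.3. Proof for Theorem 2

We begin with an Assouad-type lemma. Consider instances indexed by $\omega\in\{0,\dots,Q\}^N$, where $Q\ge2$. They share a context law that gives mass $n/(NT)$ to each of the disjoint sets $X_1,\dots,X_N$. Let $X=\bigcup_iX_i$. Write $\omega^{ij}$ for $\omega$ with coordinate $i$ set to $j$, and $\Delta_\omega(p,x)$ for the revenue loss under $\omega$.

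**Lemma A.3.** *Suppose that, for all $\omega$, all $p$ and almost all $x$:*

*(i) if $x\in X_i$, then $\Delta_{\omega^{ij}}(p,x)<\epsilon$ for at most one $j\ge1$;*

*(ii) $\sum_i\sum_{j\ge1}(\bar D_{\omega^{ij}}-\bar D_{\omega^{i0}})^2(p,x)\le\kappa\big(\mathbf 1\{x\in X\}+\Delta_\omega(p,x)/\epsilon\big)$.*

*If $\kappa n\le\sigma^2NQ/16$, every policy has regret at least $n\epsilon/8$ on some instance.*

*Proof.* We may assume that every instance has regret at most $n\epsilon$. Draw the $\omega_i$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,Q\}$.

Let $K_{ij}(\omega)=\mathrm{KL}(\mathbb P_{\omega^{i0}}\|\mathbb P_{\omega^{ij}})$, where $\mathbb P_\omega$ is the law of the history. It does not depend on $\omega_i$, so $\mathbb EK_{ij}=2\,\mathbb E[\mathbf 1\{\omega_i=0\}K_{ij}]$. The chain rule for Gaussian noise and (ii) give
$$\sum_{i,j}\mathbb EK_{ij}\le\frac1{\sigma^2}\,\mathbb E\sum_t\sum_{i,j}(\bar D_{\omega^{ij}}-\bar D_{\omega^{i0}})^2(p_t,x_t)\le\frac{2\kappa n}{\sigma^2}\le\frac{NQ}8 .$$
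By Pinsker's and Jensen's inequalities, the total variation distance averaged over $i,j,\omega$ is at most $1/4$.

Condition on $x_t\in X_i$, which is independent of the past. By (i), the events $\{\Delta_{\omega^{ij}}(p_t,x_t)<\epsilon\}$, $j\ge1$, are disjoint. Under $\omega^{i0}$ their average probability is at most $1/2$. Under their own instances $\omega^{ij}$, the average over $i,j,\omega$ is therefore at most $3/4$. The Bayes regret is at least $T\cdot\frac nT\cdot\frac12\cdot\frac\epsilon4$. Q.E.D.

**Common setup.** We choose a small constant $c_0\le1$, then a large $\mu_0\ge16/c_0$, then a small $c_*$. Set $\lambda_0=4\mu_0$.

Fix $\lambda\ge\lambda_0$ with $n=Tq(\lambda)\ge1$. Every other $\lambda$ contributes at most $C\Phi(T,\lambda_0)$ to the supremum. Also $\sqrt n\le C\Psi_f(n,\lambda)$. It therefore suffices to prove the lower bounds $c\Psi_f(n,\lambda)$ and $c\Psi_g(n,\lambda)$. An instance belongs to $\mathcal I(q)$ if $\Lambda\le\lambda$ almost surely and $\Lambda\le\lambda_0$ outside a set of probability $n/T$.

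For some $\mu\in[\mu_0,\lambda/4]$, we take
$$f_\omega(p)=-p/\mu+b_\omega(p)/p,$$
where $b_\omega$ is supported in $[5/4,7/4]$ and $|b_\omega|\le c_0/32$. Up to a term free of $p$, the revenue is
$$F(p)=b_\omega(p)-(p-p^\circ)^2/\mu,\qquad p^\circ=\mu g(x)/2 .$$

Every perturbation below is a sum of disjointly supported bumps, each a rescaled copy of one of finitely many fixed shapes. A sum of such bumps with height $\eta$ and width $w\le1$ is $(k,C\eta w^{-k})$-smooth. By Leibniz's rule, so is its quotient by $p$. The same scaling holds for $g$, with $k_g$ in place of $k$. Our choice of constants therefore ensures Assumption 1.

Outside $X$, contexts are drawn so that $g(x)$ is uniform on $[c_0/2,c_0]$. For such a level $u$,
$$r(2,u)-r(p,u)=(2-p)\Big(u-\frac{2+p}\mu\Big)-b_\omega(p)\ge\frac{c_0}8(2-p).\tag{A.9}$$
Hence $\Lambda\le\lambda_0$ outside $X$.

Let $s_0=0$, $s_1=1$ and $s_2=-1$. In the first two constructions, $g(x)=c_0x(1)$, $w=1/(4N)$ and $a_i=5/4+(2i-1)w$.

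**Construction 1: the price cost for $k>2$.** Take
$$Q=2,\quad\mu=\tfrac\lambda4\wedge\mu_0n^{\frac{k-2}{2k+1}},\quad N=\big\lceil(n\mu^2)^{\frac1{4k-3}}\big\rceil,\quad\theta=c_*w^{k-1}.$$
Let $X_i$ be a single context with $p^\circ=a_i$. Fix a smooth $\varphi$ supported in $(-1,1)$, with $|\varphi(y)|\le|y|$ everywhere and $\varphi(y)=y$ on $[-\frac12,\frac12]$. Put
$$b_\omega(p)=\sum_is_{\omega_i}\theta w\,\varphi\big((p-a_i)/w\big).$$
We have $\mu w^{k-2}\le(\mu^{2k+1}/n^{k-2})^{1/(4k-3)}\le\mu_0$. For small $c_*$, this gives $|b''_\omega|\le1/\mu$ and $\mu\theta\le w$. On $X_i$ it follows that
$$p^*=a_i+s_{\omega_i}\mu\theta/2,\qquad\Delta_\omega\ge(p-p^*)^2/(2\mu).$$
So $\Lambda\le2\mu$, and (i) holds with $\epsilon=\mu\theta^2/8$.

The left side of (ii) vanishes unless $p\in[5/4,7/4]$. There it is at most $2\theta^2\min_i(p-a_i)^2$. On $X_i$,
$$(p-a_i)^2\le2(p-p^*)^2+\mu^2\theta^2/2\le4\mu(\Delta_\omega+\epsilon).$$
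Outside $X$, (A.9) gives $\min_i(p-a_i)^2\le1\le4\mu\Delta_\omega$. So (ii) holds with $\kappa=\mu^2\theta^4$, and $\kappa n\le c_*^4N$. Lemma A.3 gives regret at least
$$n\epsilon/8\ge c(\mu n^{2k-1})^{1/(4k-3)}\ge c\Psi_f(n,\lambda).$$

**Construction 2: the price cost for $k\le2$.** Here we keep $\Lambda\le\lambda_0$ everywhere, so we may use $n=T$. Take
$$\mu=\mu_0,\quad N=\big\lceil T^{\frac k{4k+2}}\big\rceil,\quad Q=2\big\lceil T^{\frac{2-k}{4k+2}}\big\rceil,\quad\eta=\frac{w^2}{4\mu}.$$
On $X_i$, let $p^\circ$ be uniform on $H_i=[a_i\pm w/8]$. Split $H_i$ into $Q$ equal pieces. If $\omega_i=j\ge1$, place the bump $\eta(1-y^2)^2$ on piece $j$, where $y\in[-1,1]$ is the rescaled coordinate. If $\omega_i=0$, place no bump in $H_i$. The shape has a Lipschitz derivative and $\eta(w/Q)^{-k}\le C/\mu_0$. So $f_\omega$ is smooth enough when $\mu_0$ is large.

Fix $x\in X_i$. The quantity $(p-p^\circ)^2/\mu$ is at most $\eta/4$ on $H_i$ and at least $4\eta$ on every other $H_{i'}$.

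If $\omega_i=0$, then $F(p^\circ)=0$ and $F(p)\le-(p-p^\circ)^2/(2\mu)$. So $\Lambda\le2\mu$.

If $\omega_i=j\ge1$, let $S_{ij}$ be the interval on which that bump is at least $\eta/2$. At its center, $F\ge3\eta/4$. Outside $S_{ij}$, we have $F(p)\le\eta/2-(p-p^\circ)^2/(2\mu)$. Hence $p^*\in S_{ij}$, and for $p\notin S_{ij}$,
$$\Delta_\omega\ge\frac\eta4+\frac{(p-p^\circ)^2}{2\mu}\ge\frac{(p^*-p^\circ)^2+(p-p^\circ)^2}{2\mu}\ge\frac{(p-p^*)^2}{4\mu}.$$
On $S_{ij}$ we have $y^2<1/3$, so the bump is concave and $\Delta_\omega\ge(p-p^*)^2/\mu$. Thus $\Lambda\le4\mu=\lambda_0$.

Condition (i) holds with $\epsilon=\eta/4$, and (ii) holds with $\kappa=\eta^2$. Moreover $\kappa T\le T/(\mu_0^2N^4)\le NQ/\mu_0^2$. Lemma A.3 gives regret at least $cT^{(k+1)/(2k+1)}$, which is at least $c\Psi_f(n,\lambda)$ for every $n\le T$.

**Construction 3: the context cost.** Take $b_\omega=0$ and
$$Q=2,\quad\mu=\tfrac\lambda4\wedge\mu_0n^{\frac{k_g}{d+2k_g}},\quad M=\big\lceil n^{\frac1{d+2k_g}}\big\rceil,\quad N=M^d,\quad\eta=c_*M^{-k_g}.$$
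Tile $[0,\frac12]^d$ by $N$ equal cubes. Let $y_i(x)$ be the affine coordinate that maps cube $i$ onto $[-1,1]^d$. Fix a smooth $\psi$ supported in $(-1,1)^d$ and equal to $1$ on $[-\frac12,\frac12]^d$. Fix a smooth $\chi:[0,1]\to[0,1]$ that vanishes on $[0,\frac12]$ and has $\chi(1)=1$. Put
$$g_\omega(x)=\frac3\mu+c_0\chi(x(1))+\eta\sum_i\psi(y_i)\big(s_{\omega_i}+y_i(1)\big).$$
Let $X_i=\{x:y_i\in[-\frac12,\frac12]^d\}$, with the uniform law. Place the remaining contexts in $\{x(1)\ge\frac12\}$. There $g_\omega$ does not depend on $\omega$, and its range contains $[c_0/2,c_0]$.

We have $\mu\eta\le c_*\mu_0\le1/2$. On $X_i$, therefore,
$$p^*=\tfrac32+\mu\eta\big(s_{\omega_i}+y_i(1)\big)/2\in[1,2],\qquad\Delta_\omega=(p-p^*)^2/\mu .$$
So $\Lambda\le\mu$. Condition (i) holds with $\epsilon=\mu\eta^2/4$, and (ii) holds with $\kappa=2\eta^2$. Since $\kappa n\le2c_*^2N$, Lemma A.3 gives regret at least
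$$c\mu n^{d/(d+2k_g)}\ge c\Psi_g(n,\lambda).$$
This completes the proof. Q.E.D.

## Appendix B. Proofs for Statements in Section 3

### B.1. Proof for Lemma 2

By (A.1), the map $p^*$ is nondecreasing, and for all $p,u,v$,
$$\Delta(p,u)\ge r(p^*(v),u)-r(p,u)\ge(p-p^*(v))(v-u).$$
Suppose that $|p^*(v)-p^*(u)|\le\frac\lambda4|v-u|$ for all $v$. Taking $v=u+2(p-p^*(u))/\lambda$ gives $\Delta(p,u)\ge(p-p^*(u))^2/\lambda$.

Hence every $u$ with $\Lambda(u)>\lambda$ lies in an open interval $(y,y')$ with $p^*(y')-p^*(y)>\frac\lambda4(y'-y)$. Any compact subset of the union of these intervals is covered by two finite families of them, each consisting of disjoint intervals. Within one family, the increments of $p^*$ sum to at most $1$. The union therefore has measure at most $8/\lambda$. Q.E.D.

### B.2. Proof for Theorem 3

Lemma 2 gives $\lambda T_\lambda\le(1+8\rho)T$ for all $\lambda\ge1$. Hence $\Psi_f(T_\lambda,\lambda)\le CT^\gamma$, by the first entry when $k\le2$ and by the second when $k>2$.

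(a) With $n=T_\lambda>0$,
$$\Psi_g(n,\lambda)\le C\min\Big\{n^{\frac{d+k_g}{d+2k_g}},\ Tn^{-\frac{2k_g}{d+2k_g}}\Big\}\le CT^{\frac{d+k_g}{d+3k_g}}.$$
Theorem 1 gives the claim.

(b) Move a constant between $f$ and $g$ so that $\mathbb Eg(x)=0$. This at most doubles $B$. We may assume that $T$ is large.

*Estimating $f$.* Let $m=\lceil T^\gamma\rceil$, and split the prices into $N=\lceil m^{1/(2k+1)}\rceil$ equal cells. In each cell, charge $\mathfrak b(k)+1$ equally spaced prices $\lceil m/N\rceil$ times each. Interpolate the average demands by a polynomial on each cell to obtain $\tilde f$. This phase costs $O(T^\gamma)$. Taylor's theorem and the sub-Gaussian tail bound give, with probability at least $1-1/T$,
$$\|\tilde f-f\|_\infty\le\eta_f:=C\sqrt{\log T}\,m^{-k/(2k+1)} .$$
Both formulas for $\gamma$ exceed $(2k+1)/(4k+1)$. Hence $T\eta_f^2=\widetilde{\mathcal O}(T^\gamma)$.

*Estimating $g$.* Divide the remaining time into epochs of doubling length. Epochs of length at most $\sqrt T$ cost $O(\sqrt T)$ in total, whatever prices they use. Before an epoch of length $H>\sqrt T$, split the contexts into $M^d$ equal cubes, where $M=\lceil H^{1/(d+2k_g)}\rceil$. On each cube, fit a polynomial of degree $\mathfrak b(k_g)$ by least squares to the previous epoch's residuals $D_t-\tilde f(p_t)$. Call the result $\tilde g$.

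By the density bounds, the expected Gram matrix of the rescaled monomials in each cube has eigenvalues of order $H/M^d$. This quantity is at least a positive power of $T$. By Bernstein's inequality applied entrywise, all the sample Gram matrices also have eigenvalues of this order, with probability at least $1-1/T$.

Each fitted value is then a weighted sum of $O(H/M^d)$ residuals, with weights of size $O(M^d/H)$. The weights depend only on the contexts and reproduce polynomials of degree $\mathfrak b(k_g)$. Apply the sub-Gaussian tail bound to the noise in each fitted coefficient. Outside a further event of probability $1/T$,
$$\|\tilde f+\tilde g-\bar D\|_\infty\le\eta:=C\big(\eta_f+\sqrt{\log T}\,H^{-k_g/(d+2k_g)}\big).$$

*Pricing.* In this epoch, run a fresh copy of Algorithm 1 with horizon $H$, in which every forecaster outputs $\tilde f+\tilde g$. Condition on the past and on the events above. The budget is then $\mathcal E(n)=n\eta^2$, and the epoch's profile satisfies $\lambda H_\lambda\le CH$. Proposition 1 bounds the epoch's regret by $\widetilde{\mathcal O}(H^\gamma+H\eta^2)$. Summing over epochs gives $\widetilde{\mathcal O}(T^\gamma+T^{d/(d+2k_g)})$. The failure events add $O(\log T)$. Q.E.D.

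### B.3. Proof for Theorem 4

In Construction 2, $p^\circ$ has density at most $16$. So $g(x)$ has density at most $8\mu_0$, which gives $\Omega(T^\gamma)$ for $k\le2$.

In Construction 3, take $n=T^{(d+2k_g)/(d+3k_g)}$ and $\mu=\mu_0n^{k_g/(d+2k_g)}$. Given $x\in X_i$, the level $g_\omega(x)$ is uniform on an interval of length $\eta$. Both $\eta$ and $n/T$ are of order $T^{-k_g/(d+3k_g)}$. The density of $g_\omega(x)$ is therefore at most $n/(T\eta)+2/c_0\le C$. The regret is at least
$$c\mu n^{d/(d+2k_g)}\ge cT^{(d+k_g)/(d+3k_g)} .$$
Q.E.D.
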